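\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\caK}{\mathcal{K}}
\newcommand{\caP}{\mathcal{P}}

\title{The Cheeger Inequality for Submodular Transformations:\\ A Stronger Form and the Optimal Algorithmic Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yoshida's Cheeger inequality, $\lambda_F/2\le\phi_F\le2\sqrt{\lambda_F}$, relates the conductance of a submodular transformation $F$ to the smallest non-trivial eigenvalue of its normalized Laplacian. Its proof rounds an eigenvector that is hard to compute, so it does not by itself give an efficient partitioning algorithm.

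We strengthen the inequality to $\phi_F\le\psi_F\le\sqrt{2\lambda_F}$, where $\psi_F$ is a weighted conductance that can exceed $\phi_F$ by a factor of $\Omega(\sqrt n)$. We then use this form to determine how much of the inequality can be achieved efficiently. For any submodular transformation, symmetric or not, we find a set of conductance $O(\min\{\lambda_F^{2/5},\phi_F^{2/3}\}\log^3n)$ in polynomial time. With polynomially many value queries, neither exponent can be improved. In particular, the set promised by the Cheeger inequality cannot be found efficiently.

The algorithm also approximates $\lambda_F$ within a factor of $O(\epsilon^{-3/2}\log^5(1/\epsilon)\log n)$ and an additive error of $O(\epsilon)$, in time independent of $\epsilon$.
\end{abstract}

\section{Introduction}

\subsection{Background}

For an undirected graph, the Cheeger inequality $\lambda/2\le\phi\le\sqrt{2\lambda}$~\cite{Alon,AM} comes with an algorithm: a level set of the second eigenvector has conductance at most $\sqrt{2\lambda}$. Yoshida~\cite{Yos} extended the inequality to a setting that covers directed graphs, hypergraphs, and mutual and directed information.

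In this paper, a \emph{submodular transformation} is a family $F=(F_e)_{e\in E}$ of submodular functions $F_e\colon2^V\to[0,1]$ with $F_e(\emptyset)=F_e(V)=0$. Let $n=|V|$ and $m=|E|$. Let $V_e$ be the set of elements on which $F_e$ depends, and call $r=\max_e|V_e|$ the \emph{rank}. The degree $d(v)=\#\{e\mid v\in V_e\}$ is assumed to be positive. For $\emptyset\ne S\subsetneq V$, put $\vol(S)=\sum_{v\in S}d(v)$, $\cut_F(S)=\sum_eF_e(S)$, and
\[
\phi_F(S)=\frac{\min\{\cut_F(S),\cut_F(V\setminus S)\}}{\min\{\vol(S),\vol(V\setminus S)\}},\qquad \phi_F=\min_S\phi_F(S).
\]
With $f_e$ denoting the Lov\'asz extension of $F_e$, the smallest non-trivial eigenvalue of the normalized Laplacian is
\[
\lambda_F=\min\Bigl\{\caR_F(x)\Bigm| x\ne0,\ \sum_vd(v)x(v)=0\Bigr\},\qquad \caR_F(x)=\frac{\sum_ef_e(x)^2}{\sum_vd(v)x(v)^2}.
\]
The main theorem of~\cite{Yos} is
\begin{equation}\label{eq:yos}
\lambda_F/2\le\phi_F\le2\sqrt{\lambda_F}.
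\end{equation}

To find a set, one has to approximate the eigenvector. For general $F$, the guarantee stated in~\cite{Yos} is
\begin{equation}\label{eq:yos-alg}
\caR_F(x)=O\Bigl(\Bigl(\frac{\log^2n}{\epsilon^4}+\frac{\log n\log m}{\epsilon^2}\Bigr)\lambda_F+\epsilon B_F^2\Bigr)
\end{equation}
in $(nm)^{\mathrm{poly}(1/\epsilon)}$ time, where $B_F\le2$ is the largest Euclidean norm in the base polytopes. When $B_F=\Theta(1)$, the best choice of $\epsilon$ gives conductance $\lambda_F^{1/10}$ up to logarithms, and this choice is not polynomial-time in general. For constant rank, \cite{Yos} states the bound $O(r\sqrt{\lambda_F\log r\log n})$.

More is known for special classes. For symmetric $F$, Li and Milenkovic~\cite{LM} obtain conductance $O(\sqrt{r\lambda_F})$ from an SDP with up to $r!$ constraints per component. Lau, Tung, and Wang~\cite{LTW} prove Cheeger inequalities with computable reweighted eigenvalues for directed graphs and hypergraphs. Chen, Orecchia, and Tani~\cite{COT} approximate $\phi_F$ within $O(\sqrt{\log n})$ for polymatroidal cut functions. For an arbitrary submodular function given by a value oracle, Svitkina and Fleischer~\cite{SF} show that the best ratio for sparsest cut is $\Theta(\sqrt{n/\log n})$.

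\subsection{Our contributions}

Our first result strengthens~\eqref{eq:yos}. Write $\bar F_e(S)=F_e(V\setminus S)$, and define the \emph{weighted conductance}
\[
\psi_F=\min_{H\in\{F,\bar F\}}\ \min_{0<\vol(S)\le\vol(V)/2}\ \frac1{\vol(S)}\sum_{e\in E}\sqrt{\frac{|S\cap V_e|+1}{2}}\;H_e(S).
\]

\begin{theorem}\label{the:cheeger}
Every submodular transformation satisfies
$\lambda_F/2\le\phi_F\le\psi_F\le\sqrt{2\lambda_F}$.
\end{theorem}

This recovers the constant $\sqrt2$ of the graph case, where~\cite{Yos,LM} have $2$ for submodular functions. For our algorithm, the important gain is the weight $\sqrt{|S\cap V_e|}$. A related gain from large hyperedges is known for ordinary hypergraphs~\cite{CLTZ}.

\begin{example}
Let $m=1$, as for mutual or directed information. Then~\eqref{eq:easy} below gives $\lambda_F\le4\psi_F^2$, so $\psi_F$ determines $\sqrt{\lambda_F}$ up to a constant. The conductance does not. For a single hyperedge on $V$, we have $\phi_F=\Theta(1/n)$ and $\psi_F=\Theta(1/\sqrt n)$.
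\end{example}

Our main result is an algorithmic form of Theorem~\ref{the:cheeger}. The bracket $[R<r]$ is $1$ if $R<r$ and $0$ otherwise.

\begin{theorem}\label{the:alg}
There is a randomized polynomial-time algorithm that, given a value oracle of a submodular transformation $F$, outputs with probability at least $9/10$ a set $S$ such that, for every integer $R\ge2$,
\begin{equation}\label{eq:main}
\phi_F(S)=O\Bigl(\min\{R^{1/4}\psi_F,\ R^{1/2}\phi_F\}\,\log^{5/2}R\,\sqrt{\log n}+\frac{[R<r]}{R}\Bigr).
\end{equation}
In particular,
\[
\phi_F(S)=O\bigl(\min\{\lambda_F^{2/5},\ \phi_F^{2/3},\ r^{1/4}\sqrt{\lambda_F}\}\cdot\log^3n\bigr).
\]
\end{theorem}

The running time is polynomial for unbounded rank. The bound $\phi_F^{2/3}$ is better than the usual square-root guarantee of spectral partitioning once $\phi_F$ is below an inverse polylogarithm of $n$. The exponents $2/5$, $2/3$, and $1/4$ are all optimal.

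\begin{theorem}\label{the:lower}
Let $n$ be a large even number and let $b\ge\ln n$ be an integer. For every randomized algorithm making at most $e^b$ value queries, there are submodular transformations $F$ and $F'$ on $n$ elements with
\[
\lambda_F=O(b^2n^{-5/2})\qquad\text{and}\qquad\phi_{F'}=O(bn^{-3/2}),
\]
on each of which the output has conductance at least $1/(2n)$ with probability $1-o(1)$.
\end{theorem}

Take $b=\lceil\ln^2n\rceil$ and fix $\eta>0$. Then no algorithm with polynomially many queries guarantees conductance $\lambda_F^{2/5+\eta}$, $\phi_F^{2/3+\eta}$, or $r^{1/4-\eta}\sqrt{\lambda_F}$, even up to a factor of $n^{o(1)}$. The statement about $F'$ is essentially the lower bound of~\cite{SF}. The new part is the statement about $F$.

Theorem~\ref{the:alg} also gives an approximate eigenvector.

\begin{corollary}\label{cor:eig}
In polynomial time and with probability at least $9/10$, we can find $x\ne0$ with $\sum_vd(v)x(v)=0$ such that, for all $\epsilon\in(0,1/2]$,
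\[
\lambda_F\le\caR_F(x)=O\Bigl(\frac{\log^5(1/\epsilon)\log n}{\epsilon^{3/2}}\,\lambda_F+\epsilon\Bigr).
\]
\end{corollary}

Compared with~\eqref{eq:yos-alg}, this saves a factor of $\log n$, removes the dependence on $m$ from the ratio, and removes $\epsilon$ from the running time. The ratio is even below the $O(\epsilon^{-2}\log n)$ stated in~\cite{Yos} for symmetric $F$. Our additive term is $\epsilon$ rather than $\epsilon B_F^2$, so we claim this improvement only when $B_F=\Theta(1)$.

\subsection{Proof sketch}

Theorem~\ref{the:cheeger} follows the sweep rounding of~\cite{Yos}, with a sharper estimate inside each component.

For Theorem~\ref{the:alg}, we represent a cut by a semimetric $\rho$ of negative type and a potential $h$ that records its direction. We round to level sets of $Kh\pm z$, where $z$ is $1$-Lipschitz for $\rho$. The use of a potential follows work on directed graphs~\cite{ACMM,LTW}, and $z$ comes from the structure theorem of Arora, Rao, and Vazirani~\cite{ARV}. When rounding fails, we generate a cutting plane, as in the round-or-cut method~\cite{CFLP}.

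To generate the plane, we turn a point $w$ of a base polytope into a weighted graph $M$ whose cuts are controlled by $F_e$. For polymatroidal functions, flow decomposition does this~\cite{COT}. For general functions a loss is unavoidable, and our main technical step trades it against the weight $K$ of the potential. Up to logarithms, if $|V_e|\le R$ then
\[
(\text{weight of $M$ across $T$})+Kw(T)\lesssim\Bigl(K+\frac{\sqrt{R\,|T\cap V_e|}}{K}\Bigr)F_e(T).
\]
The square root of $|T\cap V_e|$ is absorbed by $\psi_F$, and $K=R^{1/4}$ balances the remaining terms. Components with more than $R$ elements add only $O(1/R)$ to the conductance of a balanced cut. The total is $R^{1/4}\sqrt{\lambda_F}+1/R$, whose minimum is of order $\lambda_F^{2/5}$.

Theorem~\ref{the:lower} uses the indistinguishability method of~\cite{SF}. We hide a long chain of directed cuts instead of one cut. The vector that climbs this chain has a small Rayleigh quotient.

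\subsection{Discussions}

The loss from $1/2$ to $2/5$ is caused by asymmetry (Remark~\ref{rem:sym}). It concerns the value oracle model, and for explicit classes such as that of~\cite{COT} the known algorithms are better than ours. We have not optimized the logarithmic factors, and we do not know whether the exponent $3/2$ in Corollary~\ref{cor:eig} is optimal.

\subsection{Organization}

Section~\ref{sec:pre} collects the facts we use. Section~\ref{sec:cheeger} proves Theorem~\ref{the:cheeger}. Section~\ref{sec:coupling} constructs the graphs $M$, and Section~\ref{sec:alg} uses them to prove Theorem~\ref{the:alg} and Corollary~\ref{cor:eig}. Section~\ref{sec:lower} proves Theorem~\ref{the:lower}.

\section{Preliminaries}\label{sec:pre}

For vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We write $x^+=x\vee0$, $x^-=(-x)\vee0$, and $x(S)=\sum_{v\in S}x(v)$. A \emph{level set} of $x$ is a set $\{x>t\}$. Let $D=\vol(V)=\sum_e|V_e|$, and let $\pi=d/D$, a probability distribution on $V$.

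Call $G\colon2^W\to\bbR_+$ \emph{admissible} if it is submodular and $G(\emptyset)=G(W)=0$. Its base polytope is $B(G)=\{w\mid w(W)=0,\ w(S)\le G(S)\ \forall S\}$. Its Lov\'asz extension has the two expressions~\cite{Fuj}
\begin{equation}\label{eq:lovasz}
g(x)=\max_{w\in B(G)}\langle w,x\rangle=\int_{-\infty}^\infty G(\{x>t\})\,dt,
\end{equation}
and the greedy algorithm finds a maximizing vertex $w$. By~\eqref{eq:lovasz}, $g$ is non-negative, subadditive, and invariant under adding constants. Moreover, $g(\one_S)=G(S)$, the extension of $S\mapsto G(W\setminus S)$ is $x\mapsto g(-x)$, and
\begin{equation}\label{eq:lattice}
g(x\vee y)+g(x\wedge y)\le g(x)+g(y).
\end{equation}

We regard $F_e$ as an admissible function on $V_e$ and discard zero components, so $|V_e|\ge2$. The set $V_e$ is computable, since $v\in V_e$ exactly when $F_e(\{v\})+F_e(V\setminus\{v\})>0$. Each $w\in B(F_e)$ has $\|w\|_1=2w(\{w>0\})\le2$.

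Oracle values are rational, and polynomial time means polynomial in $n$, $m$, and a given bound on their encoding length. Submodular functions can be minimized in polynomial time, and so linear programs whose constraints are separated by submodular minimization can be solved in polynomial time~\cite{GLS}.

A semimetric $\rho$ is of \emph{negative type} if $\sum_{u,v}a(u)a(v)\rho(u,v)\le0$ whenever $a(V)=0$. We use the following form of the structure theorem of~\cite{ARV}, which incorporates refinements by Lee and by Chawla, Gupta, and R\"acke.

\begin{theorem}[Theorem~3.1 of~\cite{ALN} and its proof]\label{the:arv}
There are a constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given a semimetric $\rho$ of negative type on $n\ge2$ points, it outputs a set $U$ such that, whenever $\rho(u,v)\ge1/4$,
\[
\Pr\bigl[u\in U\text{ and }\rho(v,U)\ge\Delta\bigr]\ge c,\qquad\text{where }\Delta=c/\sqrt{\log n}.
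\]
\end{theorem}

\section{A Stronger Cheeger Inequality}\label{sec:cheeger}

We prove Theorem~\ref{the:cheeger}. Its middle inequality holds because $H_e(S)>0$ implies $|S\cap V_e|\ge1$.

\subsection{Lower bound on conductance}

We recall the argument of~\cite{Yos}, since we need its constructive form. Let $0<\pi(S)\le1/2$ and $x=\one_S-\pi(S)\one$. Then $\sum_vd(v)x(v)=0$ and $\sum_vd(v)x(v)^2\ge\vol(S)/2$. Hence
\begin{equation}\label{eq:easy}
\lambda_F\le\min\{\caR_F(x),\caR_F(-x)\}\le\min_{H\in\{F,\bar F\}}\frac{2\sum_eH_e(S)^2}{\vol(S)}\le2\phi_F(S).
\end{equation}

\subsection{Upper bound on weighted conductance}

\begin{lemma}\label{lem:sweep}
Let $G$ be admissible on $W$, let $y\in\bbR^W_+$, and let $S_t=\{y>t\}$. Then
\[
\int_0^\infty2t\sqrt{\frac{|S_t|+1}2}\;G(S_t)\,dt\le\sqrt2\,g(y)\,\|y\|_2 .
\]
\end{lemma}
\begin{proof}
Sort the coordinates as $y_1\ge y_2\ge\cdots$, and let $A_k$ consist of the first $k$ elements. The integral equals
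\[
\sum_{k=1}^{|W|-1}G(A_k)(y_k-y_{k+1})\cdot\sqrt{\frac{k+1}2}\,(y_k+y_{k+1}).
\]
The number $(y_k+y_{k+1})/2$ is at most the mean of $y_1,\dots,y_{k+1}$, which is at most $\|y\|_2/\sqrt{k+1}$. The claim follows because $\sum_kG(A_k)(y_k-y_{k+1})=g(y)$.
\end{proof}

\begin{proof}[Proof of the right inequality of Theorem~\ref{the:cheeger}]
Take a vector attaining $\lambda_F$ and subtract a $\pi$-median from it. The numerator of $\caR_F$ is unchanged and the denominator does not decrease. So the resulting $x\neq0$ has $\caR_F(x)\le\lambda_F$, and the supports of $x^+$ and $x^-$ each have volume at most $D/2$.

Splitting the integral~\eqref{eq:lovasz} at zero gives $f_e(x)=f_e(x^+)+f_e(-x^-)$. Both terms are non-negative, so $f_e(x)^2\ge f_e(x^+)^2+f_e(-x^-)^2$. Replacing $(F,x)$ by $(\bar F,-x)$ if necessary, we may therefore assume that $y=x^+$ is non-zero and $\caR_F(y)\le\lambda_F$.

Let $S_t=\{y>t\}$. Lemma~\ref{lem:sweep} and the Cauchy--Schwarz inequality give
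\[
\int_0^\infty2t\sum_e\sqrt{\frac{|S_t\cap V_e|+1}2}\,F_e(S_t)\,dt
\le\sqrt2\sum_ef_e(y)\Bigl(\sum_{v\in V_e}y(v)^2\Bigr)^{1/2}
\le\sqrt{2\lambda_F}\sum_vd(v)y(v)^2.
\]
The last sum equals $\int_0^\infty2t\,\vol(S_t)\,dt$. Hence some non-empty $S_t$ shows that $\psi_F\le\sqrt{2\lambda_F}$.
\end{proof}

\section{Couplings for Points of Base Polytopes}\label{sec:coupling}

In this section, $F$ is a single admissible function on a set $W$ with $2\le|W|\le R$, and $w\in B(F)$. Let $P=\{w>0\}$ and $Q=\{w<0\}$. A \emph{coupling} for $w$ is a matrix $M\in\bbR_+^{W\times W}$ with row sums $w^+$ and column sums $w^-$. Write $M(A,C)=\sum_{u\in A,v\in C}M(u,v)$. For every $z\in\bbR^W$,
\begin{equation}\label{eq:div}
\langle w,z\rangle=\sum_{u,v}M(u,v)(z(u)-z(v)).
\end{equation}
In particular, the mass separated by a set $S$ is
\begin{equation}\label{eq:sep}
\sep_M(S):=M(S,W\setminus S)+M(W\setminus S,S)=2M(S,W\setminus S)-w(S).
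\end{equation}
We compare this quantity with
\[
G(S)=2F(S)-w(S).
\]
Since $|w(S)|\le G(S)$, the function $G$ is admissible and both $w$ and $-w$ lie in $B(G)$. Throughout, let
\[
L=\bigl\lceil24\ln R\cdot(1+\ln(2R^2))\bigr\rceil=O(\log^2R).
\]

\subsection{Existence of a good coupling}

The \emph{atoms} of a family of sets are the classes of elements that no set of the family separates. The next proof adapts the random-function argument by which Razborov~\cite{Raz} bounded submodular complexity measures. The shifts $h_i$ let us avoid paying for complements.

\begin{lemma}\label{lem:atoms}
If $T$ is a union of atoms of $S_1,\dots,S_k$, then $w(T)\le2\sum_iG(S_i)$.
\end{lemma}
\begin{proof}
Fix a set $S$, and write $(a;b)$ for the vector equal to $a$ on $S$ and to $b$ elsewhere. Let $\|a-b\|_\infty\le1$ and $q=a\wedge b$. The maximum and minimum of $(a+\one;q)$ and $b$ are $(a+\one;b)$ and $(b;q)$. By~\eqref{eq:lattice} and subadditivity,
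\[
g(a+\one;b)+g(b;q)\le g(a+\one;q)+g(b)\le g(a;q)+G(S)+g(b).
\]
Adding the same inequality with $a$ and $b$ exchanged gives
\begin{equation}\label{eq:splice}
g(a+\one;b)+g(b+\one;a)\le g(a)+g(b)+2G(S).
\end{equation}

Let $h_i=\sum_{j\le i}\one_{S_j}$, and let $\xi_i\in\{0,1\}^W$ assign independent uniform bits to the atoms of $S_1,\dots,S_i$. Apply~\eqref{eq:splice} with $S=S_i$ to two independent copies $a,b$ of $h_{i-1}+\xi_{i-1}$. Both vectors on the left are distributed as $h_i+\xi_i$. As $\xi_0$ is a constant vector, induction gives $\E g(h_k+\xi_k)\le\sum_iG(S_i)$.

Obtain $\xi'$ from $\xi=\xi_k$ by flipping the bits on $T$. It has the same distribution as $\xi$, and $(\xi\vee\xi')-(\xi\wedge\xi')=\one_T$. Using $\pm w\in B(G)$ and then~\eqref{eq:lattice}, we get
\[
w(T)\le g\bigl(h_k+(\xi\vee\xi')\bigr)+g\bigl(h_k+(\xi\wedge\xi')\bigr)\le g(h_k+\xi)+g(h_k+\xi').
\]
Taking expectations proves the claim.
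\end{proof}

\begin{lemma}\label{lem:exist}
There is a coupling $M$ for $w$ with $\sep_M(S)\le L\,G(S)$ for all $S\subseteq W$.
\end{lemma}
\begin{proof}
By the minimax theorem, it suffices to fix weights $\mu_S\ge0$ and find a coupling with
\[
\sum_{u,v}M(u,v)\rho(u,v)\le L\eta,\qquad\text{where }\ \rho(u,v)=\sum_S\mu_S|\one_S(u)-\one_S(v)|,\quad\eta=\sum_S\mu_SG(S).
\]
By Carath\'eodory's theorem for cones, we may assume that at most $\binom R2+1\le R^2$ weights are non-zero, without changing $\rho$ or $\eta$.

We first find weights $\nu_S$ such that each pair is covered by a single set. Let $\kappa=6\ln R$, let the $\tau_S$ be independent and uniform in $(0,1]$, and put $\nu_S=\kappa\mu_S\min\{1/\tau_S,2R^2\}$. Then $\E\nu_S=\kappa\mu_S(1+\ln(2R^2))\le L\mu_S/4$.

Fix $u,v$ with $\rho(u,v)>0$. The sets that separate them and have $\mu_S\ge\rho(u,v)/(2R^2)$ have total weight at least $\rho(u,v)/2$. Such a set satisfies $\nu_S\ge\rho(u,v)$ whenever $\tau_S\le\kappa\mu_S/\rho(u,v)$. The probability that none does is at most $e^{-\kappa/2}=R^{-3}$. Summed over all pairs, this is at most $1/4$. Together with Markov's inequality, this gives an outcome in which
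\begin{itemize}
\item $\sum_S\nu_SG(S)\le L\eta/2$, and
\item every pair with $\rho(u,v)>0$ is separated by a set with $\nu_S\ge\rho(u,v)$.
\end{itemize}

For $t\ge0$, let $\caP_t$ be the partition into atoms of $\{S\mid\nu_S>t\}$. These partitions are nested, and the coarsest is $\{W\}$. Process them from finest to coarsest. Within each cell, match as much of the remaining mass of $w^+$ to the remaining mass of $w^-$ as possible. This defines a coupling $M$.

After $\caP_t$ is processed, the unmatched mass of $w^+$ is $w(T_t)$, where $T_t$ is the union of the cells $C\in\caP_t$ with $w(C)>0$. Pairs with $\rho(u,v)>t$ lie in different cells of $\caP_t$, so their total mass in $M$ is at most $w(T_t)$. By Lemma~\ref{lem:atoms},
\[
\sum_{u,v}M(u,v)\rho(u,v)\le\int_0^\infty w(T_t)\,dt\le2\int_0^\infty\sum_{S:\nu_S>t}G(S)\,dt=2\sum_S\nu_SG(S)\le L\eta.\qedhere
\]
\end{proof}

\subsection{Computing a coupling}

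We cannot separate the constraints of Lemma~\ref{lem:exist} directly, so we test signed versions of them. Random signs play a similar role in~\cite{SF}.

\begin{lemma}\label{lem:compute}
We can compute in polynomial time a coupling $M$ for $w$ such that
\[
M(S,W\setminus S)\le L\sqrt{|S\cap P|}\;\bigl(2F(S)-w(S)\bigr)\qquad\text{for all }S\subseteq W.
\]
\end{lemma}
\begin{proof}
Take $|W|$ columns of a Hadamard matrix of order $N<2|W|$. The resulting rows $\sigma_1,\dots,\sigma_N\in\{\pm1\}^W$ satisfy $\frac1N\sum_i\langle\sigma_i,a\rangle^2=\|a\|_2^2$ for all $a$. For a coupling $M$, let $a_S(u)=\sum_vM(u,v)(\one_S(u)-\one_S(v))$. Consider the linear program asking for a coupling with
\[
\pm\langle\sigma_i,a_S\rangle\le L\,G(S)\qquad\text{for all $i$, both signs, and all $S$}.
\]
It is feasible by Lemma~\ref{lem:exist}, since $\|a_S\|_1=\sep_M(S)$. The left side is modular in $S$, so $2N$ submodular minimizations separate the constraints. Every solution has $\|a_S\|_2\le LG(S)$. Finally, $M(S,W\setminus S)=a_S(S\cap P)\le\sqrt{|S\cap P|}\,\|a_S\|_2$.
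\end{proof}

\subsection{Trading the two losses}

Lemma~\ref{lem:compute} multiplies $F(S)$ and $-w(S)$ by the same factor. We reduce the second factor at the expense of the first by splitting $w$. The next lemma is a fractional analogue of the multiple exchange theorem of Greene and Magnanti~\cite{GM}.

\begin{lemma}\label{lem:split}
Given a partition $W_1,\dots,W_\ell$ of $W$, we can compute in polynomial time $w_1,\dots,w_\ell\in B(F)$ such that $\sum_jw_j=w$ and $w_j^+$ is the restriction of $w^+$ to $W_j$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the polytope of tuples $(w_j)$ with sum $w$ such that $w_j=w$ on $P\cap W_j$, $w_j\le0$ on $Q$, and $w_j=0$ elsewhere. Suppose that $\Pi$ is disjoint from $B(F)^\ell$. Then there are $x_1,\dots,x_\ell$ with $\sum_j\langle w_j,x_j\rangle>\sum_jf(x_j)$ throughout $\Pi$. Choose the tuple that, for each $v\in Q$, gives all of $w(v)$ to an index $j$ maximizing $x_j(v)$. For this tuple,
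\[
\sum_j\langle w_j,x_j\rangle\le\langle w,x_1\vee\dots\vee x_\ell\rangle\le f(x_1\vee\dots\vee x_\ell)\le\sum_jf(x_j)
\]
by~\eqref{eq:lattice} and $f\ge0$. This is a contradiction. A point of $\Pi\cap B(F)^\ell$ can be found by linear programming.
\end{proof}

For a partition $W_1,\dots,W_\ell$, possibly with empty parts, define
\[
\chi(S)=\min\{|S|,\ell\}\cdot\max_j\sqrt{|S\cap W_j|}.
\]

\begin{theorem}\label{the:tradeoff}
Let $K\ge1+2L\max_j\sqrt{|W_j|}$. We can compute in polynomial time a coupling $M$ for $w$ such that
\[
\sep_M(S)+Kw(S)\le\bigl(K+4L\chi(S)\bigr)F(S)\qquad\text{for all }S\subseteq W.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:compute} to each $w_j$ from Lemma~\ref{lem:split}. The sum $M$ of the resulting couplings is a coupling for $w$. Fix $S$, and let $I=\{j\mid S\cap W_j\ne\emptyset\}$ and $\Lambda=\max_j\sqrt{|S\cap W_j|}$. For $j\notin I$ we have $w_j(S)\le0$, so $\sum_{j\in I}w_j(S)\ge w(S)$. Since each $2F(S)-w_j(S)$ is non-negative,
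\[
M(S,W\setminus S)\le L\Lambda\sum_{j\in I}\bigl(2F(S)-w_j(S)\bigr)\le2L\chi(S)F(S)-L\Lambda w(S).
\]
By~\eqref{eq:sep},
\[
\sep_M(S)+Kw(S)\le4L\chi(S)F(S)+(K-1-2L\Lambda)w(S).
\]
The last coefficient lies in $[0,K]$, and $w(S)\le F(S)$.
\end{proof}

\begin{lemma}\label{lem:partition}
For each $\ell\ge1$, we can sample a partition into $\ell$ parts of size at most $\lceil R/\ell\rceil$ such that $\E\chi(S)\le\sqrt{\ell|S|(2+\ln\ell)}$ for every $S$.
\end{lemma}
\begin{proof}
Divide $W$ into at most $\lceil R/\ell\rceil$ blocks of size at most $\ell$. Map each block to $\{1,\dots,\ell\}$ by an independent, uniformly random injection, and let $W_j$ be the preimage of $j$. Let $s=|S|$. Each $s_j=|S\cap W_j|$ is a sum of independent indicators and has mean $s/\ell$, so $\E\exp(s_j)\le\exp(2s/\ell)$. Jensen's inequality gives $\E\max_js_j\le\ln\ell+2s/\ell$. Therefore
\[
\E\chi(S)^2\le\min\{s,\ell\}^2(\ln\ell+2s/\ell)\le\ell s(\ln\ell+2).\qedhere
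\]
\end{proof}

\section{Finding a Set of Small Conductance}\label{sec:alg}

We return to a submodular transformation $F$. Fix integers $R\ge2$ and $K\ge0$ and a rational target $\gamma>0$. Let $E_R=\{e\mid|V_e|\le R\}$. For each $e\in E_R$, fix a polynomial-time procedure that maps $w\in B(F_e)$ to a coupling $M_e[w]$. We choose these data in Section~\ref{sec:consolidate}.

Call a set $T$ with $0<\pi(T)\le1/2$ a \emph{witness} if
\begin{equation}\label{eq:witness}
\cut_F(T)\le\gamma\vol(T)\quad\text{and}\quad\sum_{e\in E_R}\bigl(\sep_{M_e[w_e]}(T\cap V_e)+Kw_e(T)\bigr)\le\gamma\vol(T)
\end{equation}
for all choices of vertices $w_e$ of $B(F_e)$.

\subsection{SDP relaxation and rounding}

Let $\caK$ be the set of pairs $(\rho,h)$ in which $\rho\in\bbR^{\binom V2}$ is a semimetric of negative type, $h\in\bbR_+^V$, and
\[
\rho(u,v)\le h(u)+h(v)\quad(u,v\in V),\qquad\E_{v\sim\pi}h(v)\le2,\qquad\E_{u,v\sim\pi}\rho(u,v)\ge1.
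\]
This set is convex, its coordinates lie in $[0,4D]$, and it has a polynomial-time separation oracle. A set $T$ with $0<\pi(T)\le1/2$ gives the point of $\caK$ defined by
\[
h_T=\one_T/\pi(T),\qquad\rho_T(u,v)=|h_T(u)-h_T(v)|.
\]

If the upper tail of $h$ is light, we can produce a whole interval of balanced level sets. Let $c$ and $\Delta$ be as in Theorem~\ref{the:arv}.

\begin{lemma}\label{lem:round}
Let $(\rho,h)\in\caK$ satisfy $\E_\pi(h-4)^+<1/4$. In polynomial time and with constant probability, we can find $z$ and an interval $I$ of length $\Delta$ such that $|z(u)-z(v)|\le\rho(u,v)$ for all $u,v$, and $y=Kh+z$ satisfies
\[
c/128\le\pi(\{y>t\})\le1-c/128\qquad(t\in I).
\]
\end{lemma}
\begin{proof}
We have $(\rho(u,v)-8)^+\le(h(u)-4)^++(h(v)-4)^+$. So $\E\min\{\rho,8\}\ge1/2$, and hence $\Pr_{u,v\sim\pi}[\rho(u,v)\ge1/4]\ge1/32$. Sample $U$ by Theorem~\ref{the:arv}, and let $U'=\{v\mid\rho(v,U)\ge\Delta\}$. Then $\E[\pi(U)\pi(U')]\ge c/32$. With probability at least $c/64$, both $\pi(U)$ and $\pi(U')$ are therefore at least $c/64$.

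Let $\alpha$ and $\alpha'$ be $\pi$-medians of $h$ on $U$ and $U'$. If $\alpha'\ge\alpha$, take $z=\rho(\cdot,U)$. Then $y\le K\alpha$ on at least half of the measure of $U$, and $y\ge K\alpha+\Delta$ on at least half of the measure of $U'$. So $I=(K\alpha,K\alpha+\Delta)$ works. If $\alpha'<\alpha$, the same argument applies to $z=-\rho(\cdot,U)$ and $I=(K\alpha-\Delta,K\alpha)$.
\end{proof}

We run the ellipsoid method in the variables $(\rho',h')$. At the current center $(\rho,h)$, we take the first applicable step below.
\begin{enumerate}
\item If $(\rho,h)\notin\caK$, cut with a violated constraint of $\caK$.
\item If $\sum_{e\in E}f_e(h)>2\gamma D$, take greedy vertices $w_e$ for $h$ and cut with
\begin{equation}\label{eq:cutA}
\sum_{e\in E}\langle w_e,h'\rangle\le2\gamma D.
\end{equation}
\item If $\E_\pi(h-4)^+\ge1/4$, output the level set of $h$ of smallest conductance.
\item Otherwise obtain $y$ from Lemma~\ref{lem:round}. If $\sum_{e\in E_R}f_e(y)\le2\gamma D$, output the level set of $y$ of smallest conductance. If not, take greedy vertices $w_e$ for $y$ and cut with
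\begin{equation}\label{eq:cutB}
\sum_{e\in E_R}\Bigl(\sum_{u,v}M_e[w_e](u,v)\,\rho'(u,v)+K\langle w_e,h'\rangle\Bigr)\le2\gamma D.
\end{equation}
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:analysis}
Suppose that a witness exists. With probability at least $1/2$, the procedure outputs a set $S$ with $\phi_F(S)=O(\gamma\sqrt{\log n}+[R<r]/R)$, in time polynomial in the input size and the encoding lengths of $K$ and $\gamma$.
\end{lemma}
\begin{proof}
\emph{Quality of the output.} In Step~3, each set $\{h>t\}$ with $t\ge4$ has measure at most $1/2$ by Markov's inequality. Moreover,
\[
\int_4^\infty\cut_F(\{h>t\})\,dt\le2\gamma D\qquad\text{and}\qquad\int_4^\infty\vol(\{h>t\})\,dt\ge D/4.
\]
So one of these sets has conductance at most $8\gamma$.

In Step~4, by~\eqref{eq:lovasz}, some $t\in I$ gives a set $S=\{y>t\}$ with $\sum_{e\in E_R}F_e(S)\le2\gamma D/\Delta$. There are at most $[R<r]D/R$ other components, and each contributes at most $1$. Both sides of $S$ have volume at least $cD/128$, which gives the stated bound.

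\emph{The cuts exclude the current center.} This is immediate for~\eqref{eq:cutA}. For~\eqref{eq:cutB}, the identity~\eqref{eq:div} and the Lipschitz property of $z$ give
\[
f_e(y)=\langle w_e,z\rangle+K\langle w_e,h\rangle\le\sum_{u,v}M_e[w_e](u,v)\,\rho(u,v)+K\langle w_e,h\rangle.
\]

\emph{Termination.} Let $T$ be a witness. By~\eqref{eq:witness}, the left sides of~\eqref{eq:cutA} and~\eqref{eq:cutB} are at most $\gamma D$ at $(\rho_T,h_T)$. Put $\delta=\min\{1/2,\gamma/(4m(K+1))\}$, and consider the box of points $(\rho_T+\sigma,h_T+\zeta)$ with
\[
\sigma(u,v)\in[\delta,(1+1/n)\delta]\quad(u\ne v),\qquad\zeta(v)\in[\delta,2\delta].
\]
Each such $\sigma$ is a metric. It is of negative type, because $a(V)=0$ implies
\[
\sum_{u,v}a(u)a(v)\sigma(u,v)\le-\delta\|a\|_2^2+(\delta/n)\|a\|_1^2\le0.
\]
Also $\sigma(u,v)\le\zeta(u)+\zeta(v)$ and $\E_\pi\zeta\le1$. So the box lies in $\caK$. The coefficient vectors of~\eqref{eq:cutA} and~\eqref{eq:cutB} have $\ell_1$-norm at most $2m(K+1)$, so the whole box satisfies every cut.

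The logarithm of the inverse volume of the box is polynomially bounded. Hence the ellipsoid method~\cite{GLS} must stop with an output within a known polynomial number $N$ of iterations. Success in Lemma~\ref{lem:round} can be checked, and $O(\log N)$ trials per iteration make the total failure probability at most $1/2$.
\end{proof}

We abandon any run that exceeds these bounds, so the procedure also takes polynomial time when there is no witness.

\subsection{Consolidation of results}\label{sec:consolidate}

\begin{proof}[Proof of Theorem~\ref{the:alg}]
We first minimize $\cut_F$ over the sets containing $u$ and avoiding $v$, for all ordered pairs $u\ne v$. This finds a set of conductance zero if one exists, so assume $\phi_F>0$. Then $\log(1/\phi_F)$ is polynomially bounded. A singleton of minimum degree shows that $\phi_F\le\psi_F\le1$.

Consider every $R\in\{2,\dots,r\}$ and $\ell\in\{1,\lceil\sqrt R\rceil\}$, and put $K=\bigl\lceil1+2L\sqrt{\lceil R/\ell\rceil}\bigr\rceil$. For each $e\in E_R$, sample a partition of $V_e$ by Lemma~\ref{lem:partition}, with associated function $\chi_e$. Define $M_e[\cdot]$ by Theorem~\ref{the:tradeoff}. The partitions stay fixed during a run. Both inequalities in~\eqref{eq:witness} hold as soon as $\gamma\vol(T)$ is at least
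\[
C(T)=K\cut_F(T)+4L\sum_{e\in E_R}\chi_e(T\cap V_e)F_e(T).
\]
We run the procedure on both $F$ and $\bar F$, which give every set the same conductance. So in each case below we may assume that the minimum is attained by $F$.

If $\ell=\lceil\sqrt R\rceil$, let $T$ attain $\psi_F$. Then $K=O(LR^{1/4})$, and Lemma~\ref{lem:partition} gives
\[
\E C(T)=O\bigl(LR^{1/4}\sqrt{\log R}\bigr)\sum_e\sqrt{|T\cap V_e|}\,F_e(T)=O\bigl(R^{1/4}\log^{5/2}R\bigr)\,\psi_F\vol(T).
\]
With probability at least $1/2$, the value $C(T)$ is at most twice its mean.

If $\ell=1$, let $T$ have $\pi(T)\le1/2$ and $\cut_F(T)=\phi_F\vol(T)$. Now $\chi_e\le\sqrt R$ and $K=O(L\sqrt R)$, so $C(T)=O(R^{1/2}\log^2R)\,\phi_F\vol(T)$.

In both cases a power of two within a factor of two of the stated upper bound on $C(T)/\vol(T)$ is a suitable $\gamma$. Only polynomially many powers need to be tried. We repeat each run $O(\log n)$ times with fresh partitions and return the best set found. Lemma~\ref{lem:analysis} and a union bound give~\eqref{eq:main} for all $R\le r$ with probability at least $9/10$. The bound for $R=r$ implies the bound for larger $R$.

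Finally, take $R=\min\{r,\max\{2,\lceil\psi_F^{-4/5}\rceil\}\}$. Then $R^{1/4}\psi_F$ and $[R<r]/R$ are both $O(\psi_F^{4/5})$, which is $O(\lambda_F^{2/5})$ by Theorem~\ref{the:cheeger}. Using $\phi_F^{-2/3}$ in place of $\psi_F^{-4/5}$ gives the bound $\phi_F^{2/3}$, and $R=r$ gives the bound $r^{1/4}\sqrt{\lambda_F}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Apply~\eqref{eq:easy} to the smaller side of the set from Theorem~\ref{the:alg}. Then use~\eqref{eq:main} with $R=\lceil1/\epsilon\rceil$, together with $a\le a^2/\epsilon+\epsilon$ and $\psi_F^2\le2\lambda_F$.
\end{proof}

\begin{remark}\label{rem:sym}
If $F$ is symmetric, then $|w(T)|\le F_e(T)$ for $w\in B(F_e)$. The coupling of Lemma~\ref{lem:compute} then satisfies $\sep_M(T\cap V_e)\le(6L\sqrt{|T\cap V_e|}+1)F_e(T)$. Lemma~\ref{lem:analysis} with $K=0$ and $R=r$ gives conductance $O(\sqrt{\lambda_F\log n}\,\log^2r)$. So the instance $F$ in Theorem~\ref{the:lower} has to be asymmetric.
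\end{remark}

\section{Lower Bound on the Number of Queries}\label{sec:lower}

In this section, we prove Theorem~\ref{the:lower}.

\subsection{Construction}

Let $n=2k$ and $V=P\cup Q$, where $P=\{p_1,\dots,p_k\}$ and $Q=\{q_1,\dots,q_k\}$. Let $J$ be $\lceil k^{1/4}\rceil$ or $\lceil k^{1/2}\rceil$, and let $\beta=bJ$. Draw independent uniform labels $\theta_1,\dots,\theta_k\in\{1,\dots,J\}$, and define the hidden vector
\[
x(p_i)=\theta_i,\qquad x(q_i)=\theta_i+1.
\]
Call $T\subseteq V$ \emph{closed} if, for each $p\in T\cap P$, it contains every $q\in Q$ with $x(q)\ge x(p)$. Unions and intersections of closed sets are closed, and all level sets of $x$ are closed. Let $\omega(T)=1$ if $T\cap P\ne\emptyset$ and $Q\not\subseteq T$, and let $\omega(T)=0$ otherwise. This is the cut function of a directed hyperedge from $P$ to $Q$, so it is submodular. The transformation $F^\theta$ has the components
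\begin{align*}
F_0(S)&=\frac1k\min_{T\text{ closed}}\Bigl(|(S\setminus T)\cap P|+|(T\setminus S)\cap Q|+\beta\,\omega(T)\Bigr),\\
F_i(S)&=\frac1k\,[\,q_i\in S\text{ and }p_i\notin S\,]\qquad(i=1,\dots,k).
\end{align*}
The expression minimized in $F_0$ is jointly submodular in $(S,T)$. Taking the union and intersection of minimizers shows that $F_0$ is submodular. The choices $T=\emptyset$ and $T=V$ give
\[
F_0(S)\le\widetilde F_0(S):=\frac1k\min\{|S\cap P|,|Q\setminus S|\}.
\]
Hence $F_0$ takes values in $[0,1]$ and vanishes on $\emptyset$ and $V$.

A set $T$ with $\omega(T)=0$ never gives a value below $\widetilde F_0(S)$. As $\beta\ge1$, it follows that $F_0(\{p_i\})=F_0(V\setminus\{q_i\})=1/k$. So $F_0$ depends on every element, and all degrees are $2$. Let $\widetilde F$ be obtained from $F^\theta$ by replacing $F_0$ with $\widetilde F_0$. It does not depend on $\theta$ and has the same degrees.

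\subsection{Analysis}

\begin{lemma}\label{lem:null}
Every $\emptyset\ne S\subsetneq V$ has $\phi_{\widetilde F}(S)\ge1/(2n)$.
\end{lemma}
\begin{proof}
Let $a=|S\cap P|$, $a'=|Q\setminus S|$, and $u=\#\{i\mid q_i\in S,\ p_i\notin S\}$. Then $u\ge k-a'-a$. It follows that $|S|=a+k-a'\le2a+u$ and $|V\setminus S|\le2a'+u$. Therefore
\[
\cut_{\widetilde F}(S)=\frac{\min\{a,a'\}+u}{k}\ge\frac{\min\{|S|,|V\setminus S|\}}{2k}.
\]
The same bound applies to $V\setminus S$, and all degrees are $2$.
\end{proof}

\begin{lemma}\label{lem:planted}
With probability $1-o(1)$ over $\theta$,
\[
\lambda_{F^\theta}=O\Bigl(\frac{b^2J^2}{k^3}+\frac1{k^2J^2}\Bigr)\qquad\text{and}\qquad\phi_{F^\theta}=O\Bigl(\frac{bJ}{k^2}+\frac1{kJ}\Bigr).
\]
\end{lemma}
\begin{proof}
For a level set $S$ of $x$, the choice $T=S$ gives $F_0(S)\le\beta/k$. Thus $f_0(x)\le J\beta/k=bJ^2/k$. Also $f_i(x)=1/k$ for $i\ge1$.

With probability $1-o(1)$, at least $k/5$ labels are at most $J/3$ and at least $k/5$ labels are at least $2J/3$. After centering $x$, the denominator of its Rayleigh quotient is then $\Omega(kJ^2)$, and the numerator is at most $b^2J^4/k^2+1/k$. This proves the first bound.

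For $t\in(J/3,2J/3)$, both sides of $\{x>t\}$ have volume $\Omega(k)$. By~\eqref{eq:lovasz}, one of these sets has cut size at most $(3/J)(bJ^2/k+1)$. This proves the second bound.
\end{proof}

\begin{lemma}\label{lem:hidden}
For every fixed $S$, we have $\Pr_\theta[F_0(S)\ne\widetilde F_0(S)]\le Je^{-4b}$.
\end{lemma}
\begin{proof}
Let $s=k\widetilde F_0(S)$. We may assume $s\ge1$. Fix index sets $A\subseteq\{i\mid p_i\in S\}$ and $A'\subseteq\{i\mid q_i\notin S\}$ of size $s$, and put
\[
X_t=\#\{i\in A\mid\theta_i\le t\}+\#\{i\in A'\mid\theta_i\ge t\}.
\]
If $F_0(S)<\widetilde F_0(S)$, then a minimizer $T$ has $\omega(T)=1$. Let $t=\min\{\theta_i\mid p_i\in T\}-1$. The set $T$ avoids all $p_i$ with $\theta_i\le t$. Being closed, it contains all $q_i$ with $\theta_i\ge t$. Hence $X_t+\beta<s$. As $X_0=s$, we must have $1\le t\le J-1$.

For each such $t$, we have $\E X_t=s+s/J$. Grouped by index, $X_t$ is a sum of at most $2s$ independent variables, each ranging over an interval of length one. (An index in $A\cap A'$ contributes $1$ or $2$.) Hoeffding's inequality and $(s/J+\beta)^2\ge4s\beta/J$ give
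\[
\Pr[X_t<s-\beta]\le\exp\bigl(-(s/J+\beta)^2/s\bigr)\le e^{-4b}.
\]
A union bound over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
Fix the random bits of the algorithm and run it on $\widetilde F$. Its queries, its output $S$, and the complement $V\setminus S$ form at most $e^b+2$ sets that do not depend on $\theta$. By Lemma~\ref{lem:hidden}, $F^\theta$ agrees with $\widetilde F$ on all of them, except with probability at most $(e^b+2)Je^{-4b}=o(1)$. When they agree, the algorithm also outputs $S$ on $F^\theta$, and $\phi_{F^\theta}(S)\ge1/(2n)$ by Lemma~\ref{lem:null}.

By averaging, there is a choice of $\theta$ that satisfies the bounds of Lemma~\ref{lem:planted} and for which the output has conductance at least $1/(2n)$ with probability $1-o(1)$. The choice $J=\lceil k^{1/4}\rceil$ gives $F$, and $J=\lceil k^{1/2}\rceil$ gives $F'$.
\end{proof}

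\end{document}
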